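# The Price of Ignoring Gaussian Dependence in False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

Theorem 6 of Xie, Cai and Li [12], a correction to [13], concerns $m$ correlated tests in the Gaussian two-group model. It states that the marginal and the joint local false discovery rates are asymptotically equal when all signals exceed a suitable multiple of $(\log m)^{1/2}$. This note gives the necessary and sufficient condition for that conclusion to hold under all correlation matrices. Its main result is the size of the discrepancy for each individual correlation matrix $\Sigma$.

Fix the non-null proportion $p$ and a signal distribution with an absolutely continuous component. We show that the total mean squared difference between the two statistics is of exact order $\|\Sigma^{1/2}-I\|_F^2$. So is the expected number of true discoveries that the marginal procedure loses at a fixed marginal FDR level $\alpha\in(0,1-p)$. The constants depend on neither $m$ nor $\Sigma$. For other signal distributions the same holds if the smallest eigenvalue of $\Sigma$ is bounded away from zero. For discrete signals both upper bounds fail without this proviso.

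We use the model of [12]. The $Z$-scores are
$$X=\beta+Z,\qquad \beta_i=\mu_i\theta_i,\qquad Z\sim N(0,\Sigma),$$
where $m\ge2$, $\theta_i\sim\text{Bernoulli}(p)$, $\mu_i\sim G$, and $Z$ and all the $\theta_i,\mu_i$ are independent. Let $\pi=(1-p)\delta_0+pG$ be the law of $\beta_i$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, $f=\varphi*\pi$, and $T=(1-p)\varphi/f$. The two statistics and their difference are
$$T_{OR,i}=\operatorname{pr}(\theta_i=0\mid X),\qquad T_{MG,i}=\operatorname{pr}(\theta_i=0\mid X_i)=T(X_i),\qquad \Delta_i=T_{OR,i}-T_{MG,i}.$$
Three assumptions are in force throughout.

**Assumption (A″).** $0<p<1$.

**Assumption (B″).** $G$ has no atom at zero.

**Assumption (C″).** $\Sigma=(\sigma_{ij})$ is positive definite with unit diagonal.

Write $\Omega=\Sigma^{-1}$, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma$. Dependence is measured by
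$$B=\|\Sigma^{1/2}-I\|_F^2=\sum_j(\lambda_j^{1/2}-1)^2=2m-2\sum_j\lambda_j^{1/2}.$$
This is the squared Wasserstein distance between $N(0,\Sigma)$ and $N(0,I)$ [8]. The last two expressions show that $B=o(m)$ if and only if the empirical distribution of the eigenvalues converges weakly to the point mass at 1. We also use
$$U=E\{T(X_1)(1-T(X_1))\},\qquad \kappa=E|T'(X_1)|,$$
$$\gamma=\max_a\int_a^{a+1}\min\{g(x),1\}\,dx,\qquad \nu=\max(\lambda_m,\,p\gamma^4),$$
where $g$ is the density of the absolutely continuous part of $G$. Always $0<U\le1/4$ and $\kappa>0$. Moreover $\gamma>0$ unless $G$ is singular.

The marginal FDR (mFDR) of a procedure is its expected number of false rejections divided by its expected number of rejections. Let $P_{OR}$ be the supremum of the expected number of true discoveries over all, possibly randomized, procedures with mFDR at most $\alpha$. Let $P_{MG}$ be the expected number of true discoveries when hypothesis $i$ is rejected for $T_{MG,i}\le t_\alpha$, where $t_\alpha$ makes the mFDR equal to $\alpha$. Both benchmarks use the true parameters.

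One more assumption is needed only in Theorem 3(ii), where the parameters vary with $m$.

**Assumption (D″).** There is a constant $C_0$ such that, for each $m$, either $G$ has a density bounded by $C_0$, or $\lambda_m\ge1/C_0$ and $|\mu_1|\ge1/C_0$ almost surely.

Remark: Thresholding $T_{MG,i}$ is optimal under independence [11], and thresholding $T_{OR,i}$ is optimal in general [13, 4]. Karmakar, Heller and Rosset [6] prove that power is monotone in the number of neighboring statistics used, and measure the gain by simulation. Ghosh and Chakrabarti [2] find the leading term of the oracle risk for sparse Gaussian signals under one-factor dependence. For estimation, Han and Zhang [3, Example 2.6] exhibit a constant gap between the marginal and joint Bayes risks with a Gaussian prior and $2\times2$ blocks. We know of no earlier matching bounds for a general $\Sigma$. Our contrast between discrete and continuous signals has a known counterpart in compressed sensing. There, one generic linear measurement identifies a discrete signal, while entropy power limits the recovery of a continuous one [9]. We use both of these ideas.

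**Theorem 1.** There are absolute constants $c,C>0$ such that, under (A″), (B″) and (C″),
$$E\Delta_i^2\le\min\Big\{U,\ C\,U\log(1/U)\,(1-1/\Omega_{ii})\Big\},\qquad i=1,\dots,m, \tag{1}$$
$$c\,(1-p)^4\kappa^3\,B\ \le\ \sum_{i=1}^mE\Delta_i^2\ \le\ C\,\frac{U\log(1/U)}{\nu}\,B. \tag{2}$$

**Theorem 2.** Let $0<\alpha<1-p$. There are $c,C>0$ depending only on $(p,G,\alpha)$ such that, under (A″), (B″) and (C″),
$$cB\le P_{OR}-P_{MG}\le CB/\nu .$$
In particular, if $(p,G,\alpha)$ is fixed and $G$ is not singular, then $P_{MG}/P_{OR}\to1$ if and only if $B=o(m)$.

**Theorem 3.** Let $p$, $G$ and $\Sigma$ depend on $m$ and satisfy (A″), (B″) and (C″). Put $w_m(K)=p(1-p)\operatorname{pr}(|\mu_1|<K)$.

(i) $\Delta_1\to0$ in probability for every sequence of correlation matrices if and only if $w_m(K)\to0$ for every $K$. The convergence of $\Delta_i$ is then uniform in $i$ and $\Sigma$.

(ii) For a given sequence satisfying (D″), $m^{-1}\sum_i\operatorname{pr}(|\Delta_i|>\epsilon)\to0$ for all $\epsilon>0$ if and only if $w_m(K)B/m\to0$ for every $K$.

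**Proposition 4.** Let $G$ be discrete, $m\ge3$, $0<\alpha<1-p$ and $\epsilon>0$. There is a $\Sigma$ satisfying (C″), with $\max_{i\ne j}|\sigma_{ij}|\le2/m$ and $B\le4$, for which $E\Delta_i^2\ge U-\epsilon$ for all $i$ and $P_{OR}\ge m(p-\epsilon)$.

Remark: Suppose $|\mu_i|\ge(2\tau_2\log m)^{1/2}$, as in [12]. Then (1) and (17) below give $\operatorname{pr}(|\Delta_i|>\epsilon)\le\epsilon^{-2}m^{-\tau_2/4}$ for every $p$ and every $\tau_2>0$. This contains Theorem 6 of [12], where the exceptional probability is $O\{(\log m)^{-1/2}\}$. With a fixed signal distribution and fixed $p$, short-range dependence does not suffice for optimality. Every fixed nonzero AR(1) coefficient gives $B\asymp m$, so a constant fraction of the power is lost. For equicorrelation $\rho\in[0,1)$ one has $B\asymp\min(m\rho,m^2\rho^2)$. We do not claim that the constants have the best dependence on $(p,G)$. In particular, the two sides of (2) need not match when $p\to0$.

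**Proof of Theorem 1.** Steps 1 and 2 give the upper bounds, and Steps 3 and 4 give the lower bound. In this proof $c$ and $C$ are absolute constants. Put $\eta_i=1-\theta_i-T(X_i)$. Then $|\eta_i|\le1$, $E(\eta_i\mid X_i)=0$, $E\eta_i^2=U$ and $\Delta_i=E(\eta_i\mid X)$. Hence
$$E\Delta_i^2=U-E(1-\theta_i-T_{OR,i})^2\le U. \tag{3}$$

1\) *Reduction to a location problem.* Let $X_{-i}$ be $X$ without its $i$th entry, and let $b_i=(\sigma_{ji})_{j\ne i}$. Then $X_{-i}=N_i+Z_ib_i$, where $N_i$ is independent of $(\theta_i,\mu_i,Z_i)$ and has a positive continuous density $n_i$. Define
$$H_i(s)=\int\{n_i(v+sb_i)^{1/2}-n_i(v)^{1/2}\}^2dv,\qquad d_i=\sup_s\frac{H_i(s)}{1+s^2}\le2 .$$

1.1) We claim that
$$E\Delta_i^2\le C\,U\log(1/U)\,d_i. \tag{4}$$
Let $q_z(w)=n_i(w-zb_i)$ and $\bar q=E(q_{Z_i}\mid X_i)$. Given $X_i$, draw $Z_i'$ from the conditional law of $Z_i$, independently of everything else. For each $w$, the identity $E(\eta_i\mid X_i)=0$ and the Cauchy–Schwarz inequality give
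$$\{E(\eta_iq_{Z_i}\mid X_i)\}^2=[E\{\eta_i(q_{Z_i}-q_{Z_i'})\mid X_i\}]^2\le4\bar q\,E\{\eta_i^2(q_{Z_i}^{1/2}-q_{Z_i'}^{1/2})^2\mid X_i\}.$$
By Bayes' formula, $E(\Delta_i^2\mid X_i)$ is the integral over $w$ of the left side divided by $\bar q$. Therefore
$$E\Delta_i^2\le4E\{\eta_i^2H_i(Z_i-Z_i')\}\le4d_i\,E\{\eta_i^2(1+2Z_i^2+2Z_i'^2)\}.$$
Jensen's inequality, under the probability measure with density $\eta_i^2/U$, gives
$$E(\eta_i^2Z_i^2)\le4U\log\{Ee^{Z_i^2/4}/U\}=4U\log(\sqrt2/U).$$
The same bound holds for $Z_i'$, which is also standard normal. This proves (4).

1.2) Adding independent noise cannot increase a Hellinger distance. So $H_i(s)$ is at most its value when $\beta_{-i}=0$, which is $2(1-e^{-s^2r/8})$ with
$$r=b_i^{\rm T}(\Sigma_{-i,-i}-b_ib_i^{\rm T})^{-1}b_i=\Omega_{ii}-1.$$
Thus $d_i\le\min(2,r/4)\le\frac94(1-1/\Omega_{ii})$. With (3) and (4), this proves (1). Since $\sum_j\lambda_j=m$, we also get
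$$\sum_id_i\le\frac14\sum_j(\lambda_j^{-1}-1)=\frac14\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}\le\frac B{\lambda_m}. \tag{5}$$

2\) *Removing the smallest eigenvalue from the bound.* Suppose $\gamma>0$. We show that
$$\sum_id_i\le\frac{CB}{p\gamma^4}. \tag{6}$$
Together with (4) and (5), this gives the upper bound in (2). The idea is to treat each small eigenvalue as a noiseless linear measurement of $\beta$, and to show that the continuous signals mask these measurements.

We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. We use the inequality of Zamir and Feder [14] in the form given in [10, Section IV]. Suppose a matrix $O$ has orthonormal rows, and denote its columns by $o_j$. If $\xi$ has independent entries with finite variances and entropies, then
$$h(O\xi)\ge\sum_j|o_j|^2h(\xi_j). \tag{7}$$

2.1) Let $[a,a+1]$ attain $\gamma$, and put $g_1=\gamma^{-1}\min(g,1)1_{[a,a+1]}$. This is a density bounded by $1/\gamma$, and $\pi(dx)\ge p\gamma g_1(x)\,dx$. We may therefore generate the $\beta_j$ from i.i.d. labels $\ell_j\in\{0,1,2\}$, where labels 1 and 2 each have probability $p\gamma/2$ and each give $\beta_j$ the density $g_1$. Let $S=\{j:\ell_j=1\}$ and $S'=\{j:\ell_j=2\}$.

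Let $d_i(\ell)$ be $d_i$ computed conditionally on the labels. It does not depend on $\ell_i$. By joint convexity of the squared Hellinger distance, $d_i\le E\,d_i(\ell)$. Hence
$$\sum_id_i\le\frac2{p\gamma}\,E\sum_{i\in S'}d_i(\ell). \tag{8}$$

2.2) Let $k$ be the number of eigenvalues below $1/4$, so that $k\le4B$. Let $A$ be the $k\times m$ matrix whose rows are corresponding orthonormal eigenvectors, and let $a_j$ be its columns. Define
$$r_j=\min\{|y|^2:A_{S\setminus\{j\}}\,y=a_j\},$$
with $r_j=\infty$ if there is no solution and $r_j=0$ if $a_j=0$. For $j\in S$, the number $r_j/(1+r_j)$ is the $j$th diagonal entry of the orthogonal projection onto the row space of $A_S$. Thus $\sum_{j\in S}\min(1,r_j)\le2k$. Since $r_j$ is independent of $\ell_j$, and labels 1 and 2 are equally likely,
$$E\sum_{j\in S'}\min(1,r_j)\le2k\le8B. \tag{9}$$
This leave-one-out argument for leverage scores is the one used in [1].

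Until Step 2.6 we condition on the labels. Put $Q=\{j\in S':r_j\le1\}$. Let $\zeta_j=\beta_j$ for $j\in S\cup Q$ and $\zeta_j=0$ otherwise, and let $Y=\zeta+Z$.

2.3) We show that
$$d_i(\ell)\le C\gamma^{-2}I(\zeta_i;Y_{-i}\mid Y_i),\qquad i\in Q. \tag{10}$$
Let $\bar H$ be $H_i$ computed for $Y$. Because $X$ is $Y$ plus independent noise, $d_i(\ell)\le\sup_s\bar H(s)/(1+s^2)$. By Plancherel's theorem, $\bar H(s)=2\int(1-\cos s\omega)\,\varrho(d\omega)$ for a probability measure $\varrho$ on the line. Consequently
$$d_i(\ell)\le4\int\min(1,\omega^2)\,\varrho(d\omega).$$

Let $\zeta_i'$ be a conditionally independent copy of $\zeta_i$ given $Y_i$. Kullback–Leibler divergence dominates squared Hellinger distance, so the triangle inequality gives $E\bar H(\zeta_i-\zeta_i')\le4I(\zeta_i;Y_{-i}\mid Y_i)$. By the Cauchy–Schwarz inequality, the density of $(\zeta_i,\zeta_i')$ satisfies
$$g_1(x)g_1(x')\int\frac{\varphi(y-x)\varphi(y-x')}{(\varphi*g_1)(y)}\,dy\ge g_1(x)g_1(x')e^{-(x-x')^2/4}\ge e^{-1/4}g_1(x)g_1(x').$$
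Writing $\hat g_1$ for the characteristic function, we obtain $\int(1-|\hat g_1|^2)\,d\varrho\le CI(\zeta_i;Y_{-i}\mid Y_i)$.

It remains to check that $1-|\hat g_1(\omega)|\ge c\gamma^2\min(1,\omega^2)$ for $\omega\neq0$. Write $|\hat g_1(\omega)|=\int\cos(\omega x-\vartheta)g_1(x)\,dx$ and set $\delta=\gamma\min(1,|\omega|)/10$. The points $x\in[a,a+1]$ with $\omega x-\vartheta$ within $\delta$ of a maximizer of the cosine have Lebesgue measure at most $5\delta/\min(1,|\omega|)=\gamma/2$. Their $g_1$-probability is thus at most $1/2$. So $1-|\hat g_1(\omega)|\ge(1-\cos\delta)/2$, and (10) follows.

2.4) Obtain $\tilde\Sigma$ from $\Sigma$ by replacing each $\lambda_j$ with $\tilde\lambda_j=\max(\lambda_j,1/4)$. Then $\sum_j(\tilde\lambda_j^{1/2}-1)^2\le B$. Let $\tilde Y=\zeta+\tilde Z$, with $\tilde Z\sim N(0,\tilde\Sigma)$ independent of $\zeta$.

For an independent $\xi_0\sim N(0,A\Sigma A^{\rm T})$, the vector $(I-A^{\rm T}A)\tilde Y+A^{\rm T}(A\zeta+\xi_0)$ has the same law given $\zeta$ as $Y$. Independence of the $\zeta_i$ and data processing therefore give
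$$\sum_{i\in Q}I(\zeta_i;Y)\le I(\zeta_Q;Y)\le I(\zeta_Q;\tilde Y)+I(\zeta_Q;A\zeta\mid\tilde Y).$$
By subadditivity of entropy,
$$I(\zeta_Q;\tilde Y)\le h(\tilde Y\mid\zeta_S)-h(\tilde Z)\le\sum_{i\in Q}I(\zeta_i;\tilde Y_i)+\frac12\Big(\sum_i\log\tilde\Sigma_{ii}-\log\det\tilde\Sigma\Big).$$
Here $I(\zeta_i;\tilde Y_i)\le I(\zeta_i;Y_i)$, because $\tilde\Sigma_{ii}\ge1$. The expression in parentheses is at most $\sum_j(\tilde\lambda_j-1-\log\tilde\lambda_j)\le5B$, because $x^2-1-2\log x\le5(x-1)^2$ for $x\ge1/2$. The chain rule now yields
$$\sum_{i\in Q}I(\zeta_i;Y_{-i}\mid Y_i)\le\tfrac52B+I(\zeta_Q;A\zeta\mid\tilde Y). \tag{11}$$

2.5) Every $a_j$ with $j\in Q$ lies in the span of $\{a_l:l\in S\}$. Let $k'\le k$ be the dimension of this span. If $k'=0$, the last term of (11) vanishes. Otherwise, map the span isomorphically onto $\mathbb R^{k'}$ so that the images $\bar a_j$ satisfy $\sum_{j\in S}\bar a_j\bar a_j^{\rm T}=I$. Then $|\bar a_j|^2=r_j$ for $j\in Q$. Let $\bar A$ have columns $\bar a_j$ on $S\cup Q$ and zero columns elsewhere. We have
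$$I(\zeta_Q;A\zeta\mid\tilde Y)=h(\bar A\zeta\mid\tilde Y)-h(\bar A_S\zeta_S\mid\tilde Y,\zeta_Q).$$

The first entropy equals $h(\bar A\tilde Z\mid\tilde Y)$, so it is at most $Ck'+\frac12\log\det(\bar A\tilde\Sigma\bar A^{\rm T})$. By eigenvalue interlacing and $\log\lambda\le1+(\lambda^{1/2}-1)^2$,
$$\log\det(\bar A\tilde\Sigma\bar A^{\rm T})\le\log\det\Big(I+\sum_{j\in Q}\bar a_j\bar a_j^{\rm T}\Big)+\sum_{j\le k'}\log\tilde\lambda_j\le\sum_{j\in Q}r_j+k'+B.$$

For the second entropy, use $\tilde\Sigma\succeq I/4$ to write $\tilde Y$ as $Y^+$ plus independent noise, where $Y^+=\zeta+\xi/2$ and $\xi\sim N(0,I)$. Given $Y^+$, the $\zeta_j$, $j\in S$, are independent with bounded densities on $[a,a+1]$. Conditioning further and applying (7),
$$h(\bar A_S\zeta_S\mid\tilde Y,\zeta_Q)\ge h(\bar A_S\zeta_S\mid Y_S^+)\ge\sum_{j\in S}|\bar a_j|^2h(\zeta_j\mid Y_j^+)\ge k'\big(\log\gamma-\tfrac12\log2\big).$$
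The last step uses $h(\zeta_j)\ge\log\gamma$ and $I(\zeta_j;Y_j^+)\le\frac12\log2$, the latter because $\operatorname{Var}(\zeta_j)\le1/4$. Since $k'\le4B$ and $1+\log(1/\gamma)\le1/\gamma$,
$$I(\zeta_Q;A\zeta\mid\tilde Y)\le CB/\gamma+\tfrac12\sum_{j\in Q}r_j. \tag{12}$$

2.6) On $S'\setminus Q$ we have $d_i(\ell)\le2=2\min(1,r_i)$. Combining this with (10)–(12),
$$\sum_{i\in S'}d_i(\ell)\le C\gamma^{-3}\Big\{B+\sum_{j\in S'}\min(1,r_j)\Big\}.$$
Now (8) and (9) give (6).

3\) *Predicting each $Z_i$ from the other statistics.* Given $u_0\in(0,1]$, we construct bounded functions $V_i$ on $\mathbb R^{m-1}$ such that $M_l(z)=\sum_iE\{V_i(N_i+zb_i)^l\}$ satisfies
$$|M_1(z)-Bz|\le7u_0^2e^{|z|}B,\qquad M_2(z)\le C(1-p)^{-4}u_0^{-2}e^{2|z|}B. \tag{13}$$
We use trigonometric functions, so that $G$ needs no moments.

3.1) Let $R=\Sigma^{1/2}-I$, and let $W$ be $R(R+2I)^{-1}$ with its diagonal set to zero. Let $W_0=W$, and let $W_r$ have entries $W_{ij}\sigma_{ij}^r$ for $r\ge1$. By Schur's inequality [5, Section 5.5], entrywise multiplication by a correlation matrix does not increase the operator norm. Hence
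$$\|W_r\|_{\rm op}\le2,\qquad\|W_r\|_F\le B^{1/2},\qquad r\ge0.$$
For $r\ge1$, the vector $W_r\mathbf 1$ is the diagonal of $W_{r-1}(\Sigma-I)$. Also $\Sigma-I=2R+R^2=R(\Sigma^{1/2}+I)$, and the columns of $\Sigma^{1/2}+I$ have length at most 2. It follows that
$$\mathbf 1^{\rm T}W_1\mathbf 1=\operatorname{tr}R^2=B,\qquad|\mathbf 1^{\rm T}W_r\mathbf 1|\le4B,\qquad|W_r\mathbf 1|\le2\|W_{r-1}R\|_F\le4B^{1/2}. \tag{14}$$

3.2) Let $\hat\pi$ be the characteristic function of $\pi$. The atom at zero gives
$$\int_0^{u_0}\frac2{u_0}\Big(1-\frac u{u_0}\Big)\operatorname{Re}\hat\pi(u)\,du=E\,\frac{2(1-\cos u_0\beta_1)}{u_0^2\beta_1^2}\ge1-p,$$
where the ratio is read as 1 at $\beta_1=0$. The range $u\le(1-p)u_0/4$ contributes at most $(1-p)/2$. So some $u\in[(1-p)u_0/4,u_0]$ has $|\hat\pi(u)|\ge(1-p)/2$. With this $u$, define
$$\psi(x)=\frac{e^{u^2/2}}u\operatorname{Im}\frac{e^{\mathrm iux}}{\hat\pi(u)},\qquad V_i(x_{-i})=\sum_{j\ne i}W_{ij}\psi(x_j).$$
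Then $E\psi(X_1)=0$. The function $\psi$ and all its derivatives are bounded by $\Lambda=14(1-p)^{-2}u_0^{-1}$.

In terms of the Hermite polynomials $\mathrm{He}_r$, for $j\ne i$,
$$E\{\psi(X_j)\mid Z_i=z\}=\frac1u\operatorname{Im}e^{\mathrm iu\sigma_{ij}z+u^2\sigma_{ij}^2/2}=\frac1u\operatorname{Im}\sum_{r\ge0}\frac{\mathrm{He}_r(z)}{r!}(\mathrm iu\sigma_{ij})^r.$$
Multiply by $W_{ij}$ and sum over $i,j$. Even $r$ contribute nothing, and $r=1$ contributes $Bz$. By (14) and $\sum_r|\mathrm{He}_r(z)|/r!\le e^{|z|+1/2}$, the remaining terms total at most $4u^2e^{|z|+1/2}B$ in absolute value. This is the first bound in (13).

3.3) Write $Z=\Sigma^{1/2}\xi$ and $X^0=\beta+\xi$. Then $X^0$ has i.i.d. entries and $E|X-X^0|^2=B$. Apply the derivative $\psi^{(r)}$ entrywise, put $c_r=E\psi^{(r)}(X_1)$, and decompose
$$\psi^{(r)}(X)=\{\psi^{(r)}(X)-\psi^{(r)}(X^0)\}+\{\psi^{(r)}(X^0)-c_r\mathbf 1\}+c_r\mathbf 1.$$
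After multiplication by $W_r$, these three terms have $L^2$ norms at most $2\Lambda B^{1/2}$, $\Lambda B^{1/2}$ and $4\Lambda B^{1/2}$. For the last term we use $c_0=0$ and (14). Thus $E|W_r\psi^{(r)}(X)|^2\le49\Lambda^2B$.

Taylor expansion gives
$$V_i(N_i+zb_i)=\sum_{r\ge0}\frac{(z-Z_i)^r}{r!}\{W_r\psi^{(r)}(X)\}_i.$$
The left side is independent of $Z_i$, so its second moment may be computed conditionally on $|Z_i|\le1$. Minkowski's inequality then gives $M_2(z)^{1/2}\le Ce^{|z|+1}\Lambda B^{1/2}$. This completes (13).

4\) *The lower bound.* Since $E(Z_1\mid X_1=x)=-f'(x)/f(x)$,
$$E(\eta_1Z_1\mid X_1=x)=T(x)\{x+f'(x)/f(x)\}=-T'(x).$$
In particular $\kappa\le1$. Take $s(x)=-\operatorname{sign}T'(x)$ and $u_0^2=\kappa/48$. The triples $(\theta_i,\mu_i,Z_i)$ share one law, so (13) gives
$$\sum_iE\{\Delta_is(X_i)V_i(X_{-i})\}=E\{\eta_1s(X_1)M_1(Z_1)\}\ge(\kappa-24u_0^2)B=\kappa B/2.$$
Also $\sum_iEV_i(X_{-i})^2=EM_2(Z_1)\le C(1-p)^{-4}\kappa^{-1}B$. The Cauchy–Schwarz inequality yields the lower bound in (2). □

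**Proof of Theorem 2.** Constants may now depend on $(p,G,\alpha)$.

1\) *Reduction to a fixed threshold.* We have $T=(1-p)/(1-p+pL)$, where $L(x)=\int e^{\mu x-\mu^2/2}G(d\mu)$ is smooth and $L''>0$. Put $t_*=\sup T$. By strict convexity of $L$, the function $T$ takes every value in $(0,t_*)$ and takes no value more than twice. The preimage of a compact subinterval of $(0,t_*)$ consists of at most two compact intervals, on which $T'\ne0$.

It follows that $t\mapsto E[(T_{MG,1}-\alpha)1\{T_{MG,1}\le t\}]$ is continuous, negative at $\alpha$, and strictly increasing on $[\alpha,t_*]$. On $[t_*,1]$ it equals $1-p-\alpha>0$. Its unique zero in $(\alpha,t_*)$ is $t_\alpha$. Up to the positive factor $(1-\alpha)/(t-\alpha)^2$, this function is the derivative of
$$\chi(t)=\frac{1-\alpha}{t-\alpha}E(t-T_{MG,1})_+,\qquad\alpha<t\le1.$$
So $\chi$ decreases strictly before $t_\alpha$ and increases strictly after it. Moreover $m\chi(t_\alpha)=m(1-\alpha)\operatorname{pr}(T_{MG,1}\le t_\alpha)=P_{MG}$.

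Next, $P_{OR}$ is the supremum of $\sum_iE\phi_i(1-T_{OR,i})$ over tests $\phi_i(X)\in[0,1]$ with $\sum_iE\phi_i(T_{OR,i}-\alpha)\le0$. The tests $1\{T_{MG,i}\le\alpha\}$ satisfy this constraint strictly, so Lagrange duality gives
$$P_{OR}=\inf_{y\ge0}\sum_iE\{1-T_{OR,i}-y(T_{OR,i}-\alpha)\}_+.$$
Put $\Gamma_i(t)=E(t-T_{OR,i})_+-E(t-T_{MG,i})_+$, which is nonnegative by Jensen's inequality. Substituting $t=(1+\alpha y)/(1+y)$,
$$P_{OR}-P_{MG}=\inf_{\alpha<t\le1}\Big[m\{\chi(t)-\chi(t_\alpha)\}+\frac{1-\alpha}{t-\alpha}\sum_i\Gamma_i(t)\Big].$$
Choose $\delta>0$ with $[t_\alpha-2\delta,t_\alpha+2\delta]\subset(\alpha,t_*)$. If $|t-t_\alpha|>\delta$, the first term is at least $cm\ge cB/2$. It therefore suffices to prove
$$cB\le\sum_i\Gamma_i(t)\le CB/\nu\qquad\text{for }|t-t_\alpha|\le\delta. \tag{15}$$

2\) *A formula for $\Gamma_i(t)$.* Let $\pi_t=tpG-(1-t)(1-p)\delta_0$, a signed measure with $|\pi_t|\le\pi$. Define
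$$F_i(x,v)=\int\varphi(x-\mu)n_i(v+\mu b_i)\,\pi_t(d\mu),\qquad F(x)=\int F_i(x,v)\,dv=\{t-T(x)\}f(x).$$
At $X_i=x$ and $X_{-i}=v+xb_i$, the value $F_i(x,v)$ is $t-T_{OR,i}$ times the density of $X$. Hence
$$\Gamma_i(t)=\iint|F_i(x,v)|\,1\{F_i(x,v)F(x)<0\}\,dv\,dx. \tag{16}$$
Let $\mathcal K=\{x:|T(x)-t_\alpha|\le2\delta\}$. On this compact set $f\ge c$ and $c\le|T'|\le C$. Also $\varphi(x-\mu)+|\varphi'(x-\mu)|\le Ce^{-\mu^2/4}$ for $x\in\mathcal K$ and all $\mu$.

3\) *The upper bound in (15).* Outside $\mathcal K$, opposite signs force $|\Delta_i|>\delta$ and $|t-T_{OR,i}|\le|\Delta_i|$. By (4), this part of (16) is at most $E\Delta_i^2/\delta\le Cd_i$.

For the part inside $\mathcal K$, put
$$D_1(v)=\int|n_i(v+\mu b_i)-n_i(v)|\,e^{-\mu^2/4}\pi(d\mu),$$
$$D_2(v)=\int\{n_i(v+\mu b_i)^{1/2}-n_i(v)^{1/2}\}^2e^{-\mu^2/4}\pi(d\mu).$$
When $x\in\mathcal K$ and the signs are opposite,
$$|F_i(x,v)|+|F(x)|n_i(v)=|F_i(x,v)-F(x)n_i(v)|\le CD_1(v).$$
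The set $\{x\in\mathcal K:|F(x)|\le y\}$ has measure at most $C\min(1,y)$. Integrating first in $x$, this part of (16) is therefore at most $C\int\min(D_1,D_1^2/n_i)\,dv$.

The Cauchy–Schwarz inequality gives $D_1\le D_2+2(n_iD_2)^{1/2}$. Treating $D_2\le n_i$ and $D_2>n_i$ separately, we find $\min(D_1,D_1^2/n_i)\le9D_2$. Finally $\int D_2\,dv=\int H_i(\mu)e^{-\mu^2/4}\pi(d\mu)\le Cd_i$. Thus $\Gamma_i(t)\le Cd_i$, and (5) and (6) give the upper bound.

4\) *The lower bound in (15).* Pick $x_0$ with $T(x_0)=t$. An interval of radius $c$ about $x_0$ lies in $\mathcal K$, and $F$ has opposite constant signs on its two halves. Put $\tilde n_i(v)=\int n_i(v+\mu b_i)e^{-\mu^2/4}\pi(d\mu)$. Then $|F_i|+|\partial_xF_i|\le C\tilde n_i$ on $\mathcal K$.

For a small enough $c$ and $|x-x_0|\le c|F_i(x_0,v)|/\tilde n_i(v)$, the value $F_i(x,v)$ keeps the sign of $F_i(x_0,v)$ and at least half its size. One half of this interval is counted in (16). Hence
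$$\Gamma_i(t)\ge c\int\frac{F_i(x_0,v)^2}{\tilde n_i(v)}\,dv.$$
Now take the functions $V_i$ of (13). Since $z\varphi(z)=-\varphi'(z)$ and $\varphi(z)e^{|z|}$ is bounded,
$$\sum_i\int F_i(x_0,v)V_i(v+x_0b_i)\,dv=\int\varphi(x_0-\mu)M_1(x_0-\mu)\,\pi_t(d\mu)=-BF'(x_0)+O(u_0^2B).$$
Here $|F'(x_0)|=|T'(x_0)|f(x_0)\ge c$. For a small constant $u_0$, the display is thus at least $cB$ in absolute value. For that $u_0$,
$$\sum_i\int\tilde n_i(v)V_i(v+x_0b_i)^2dv=\int M_2(x_0-\mu)e^{-\mu^2/4}\pi(d\mu)\le CB.$$
The Cauchy–Schwarz inequality gives $\sum_i\Gamma_i(t)\ge cB$, which proves (15). The last assertion of the theorem holds because $P_{MG}/m=\chi(t_\alpha)$ is a positive constant and $\nu\ge p\gamma^4>0$. □

**Proof of Theorem 3.** As $|\Delta_i|\le1$, convergence in probability may be replaced throughout by convergence in mean square.

1\) *Comparison of $w_m$ and $U$.* For every $K>0$,
$$2\Phi(-K/2)\,w_m(K)\le U\le\min\{p(1-p),\ \operatorname{pr}(|\mu_1|<K)+2\Phi(-K/2)\}. \tag{17}$$
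For the upper bounds, estimate $\theta_1$ by $p$ or by $1\{|X_1|>K/2\}$. For the lower bound, with $f_1=\varphi*G$,
$$\frac U{p(1-p)}=\int\frac{\varphi f_1}f\ge\int\min(\varphi,f_1)\ge\int2\Phi(-|\mu|/2)\,G(d\mu).$$
Multiplying the two upper bounds gives $U^2\le w_m(K)+2\Phi(-K/2)$. Since $B/m\le2$, the conditions in (i) and (ii) are equivalent to $U\to0$ and $UB/m\to0$, respectively.

2\) *Part (i).* Sufficiency and uniformity follow from (3). For necessity, suppose $U\ge u>0$ along a subsequence. Then $1-p\ge u$.

Consider first the singular matrix $\mathbf 1\mathbf 1^{\rm T}$, for which $X_j=\beta_j+Z_1$. Because of the atom at zero, distinct translates of $\pi$ are at Kolmogorov distance at least $1-p$. By the Dvoretzky–Kiefer–Wolfowitz inequality [7], the empirical law of the $\beta_j$ is at distance less than $(1-p)/2$ from $\pi$, except with probability at most $2e^{-mu^2/2}$. On this event, $Z_1$ is the only $z\in\{X_1,\dots,X_m\}$ for which the empirical law of the $X_j-z$ is that close to $\pi$. Also $\theta_1=1\{X_1\ne Z_1\}$ almost surely. So some estimator of $\theta_1$ has mean squared error at most $2e^{-mu^2/2}$.

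Approximate this estimator in $L^2$ by a bounded continuous function, and take $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^{\rm T}$ with $\rho=\rho_m<1$ close enough to 1. Then (3) gives $E\Delta_1^2\ge u-3e^{-mu^2/2}$, which does not tend to zero.

3\) *Part (ii).* By passing to subsequences, we may assume that either $U\to0$ or $U\ge u>0$. In the first case both conditions hold. In the second, (17) gives $u\le p\le1-u$ and $\operatorname{pr}(|\mu_1|<K)\ge u/2$ for a fixed $K$. Assumption (D″) then keeps $\nu$ away from zero.

We check that $\kappa$ also stays away from zero. Any subsequence has a further one along which $p$ converges and $G$ converges vaguely. The limit $G_\infty$ is nonzero, and by (D″) it has no atom at zero. The function $L$ converges pointwise to $\int e^{\mu x-\mu^2/2}G_\infty(d\mu)$, which is strictly convex. Thus $T$ has a nonconstant limit. The claim follows because, for all $x<y$,
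$$\kappa\ge(1-p)\,|T(x)-T(y)|\min_{[x,y]}\varphi.$$
Now (2) gives $\sum_iE\Delta_i^2\asymp B\asymp UB$, and (ii) follows. □

**Proof of Proposition 4.** The vector $\beta$ takes countably many values. Avoiding countably many hyperplanes, choose $a\in\mathbb R^m$ close to $\mathbf 1$ such that $a^{\rm T}\beta$ determines $\beta$, and hence $\theta$. For $m\ge3$, the linear system $\sum_{j\ne i}(x_i+x_j)=a_i^2$, $i=1,\dots,m$, has a unique solution. Its entries are close to $1/\{2(m-1)\}$. Define a symmetric matrix $\Sigma_0$ by
$$y^{\rm T}\Sigma_0y=\sum_{i<j}(x_i+x_j)(y_i/a_i-y_j/a_j)^2.$$
It is positive semidefinite, has unit diagonal, and satisfies $\Sigma_0a=0$. Its off-diagonal entries are close to $-1/(m-1)$, and so are at most $2/m$ in absolute value.

For $0<s<1$, the matrix $\Sigma=(1-s)\Sigma_0+sI$ satisfies (C″), and $B\le\|\Sigma-I\|_F^2\le4$. Moreover $a^{\rm T}X-a^{\rm T}\beta\sim N(0,s|a|^2)$. Round $a^{\rm T}X$ to the nearest point of a large finite set of possible values of $a^{\rm T}\beta$. For small $s$, this recovers $\theta$ with probability as close to one as desired. The bound on $E\Delta_i^2$ follows from (3). Rejecting the recovered non-nulls gives the bound on $P_{OR}$. □
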